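# A Depth Threshold for Learning with Gradient Explanations

Claude

*Autonomous unpublished manuscript*

## Abstract

Explanation constraints are known to reduce the number of labels that a learner needs. We show that they can also remove a computational barrier, and we locate the depth at which this stops. We study ReLU networks with skip connections whose input weights are linearly independent and whose backpropagated sensitivities do not vanish. With two hidden layers and positive output weights on the second, these networks are learnable in polynomial time, under every input distribution, from random examples annotated with input gradients. Two noisy bits of the gradient per example suffice, and the error grows only linearly with any systematic error in the explanations. Under a standard assumption on local pseudorandom generators, the same class is hard to learn from labels. It is also hard to learn from exact gradients once one second-layer output weight is negative or a third hidden layer is added.

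## 1 Introduction

An annotator or a teacher model can often say which features matter for a prediction. A common way to use this information is to constrain the input gradient of the learned model [2, 3]. Pukdee et al. [1] gave this practice a statistical foundation: such constraints shrink the hypothesis class and lower its Rademacher complexity.

That analysis assumes that a model satisfying the constraints can be found. The only algorithm in [1] with a guarantee treats one hidden layer with $m$ linearly independent neurons. It needs exact gradients, an example from each of the $2^m$ activation regions, and exponential time. The authors leave open how to denoise explanations, and how to treat networks when the gradient constraint holds only on average.

We ask when explanations turn an intractable learning problem into a tractable one. For the regular networks of Section 3, with an arbitrary input distribution, the answer is as follows.

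| Hidden layers | From labels | From gradient explanations |
|---|---|---|
| One | hard | polynomial time |
| Two, positive readout | hard | **polynomial time** |
| Two, one negative output weight | hard | **hard** |
| Three, positive readout | hard | **hard** |

Our main result is the second row (Theorem 3.1). It allows unbiased noise of any polynomial size, together with arbitrary error of small mean square. With exact gradients, we predict exactly, and the condition number affects the running time only through the bit length (Theorem 3.2). For one hidden layer and light-tailed errors, the dependence on the error is optimal up to the condition number (Theorem 4.1). None of the structural hypotheses of the main result can simply be dropped (Theorem 4.2).

The difficulty at two hidden layers is that the gradient does not reveal the first-layer activations through any low-degree polynomial. Each such neuron only determines which of two unknown hyperplanes contains the gradient. Our learner never finds these hyperplanes. It learns a rule for comparing two candidate explanations, and it predicts an equilibrium of the resulting game. Skew-symmetry makes the equilibrium computable, and it allows every neuron to carry its own unknown scale.

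## 2 Related Work

**Learning from explanations.** Milli et al. [4] recover a one-hidden-layer network with independent weights from gradients at *chosen* inputs, and they ask about the next depth. Daniely and Granot [5] extract networks with two hidden layers from membership queries, under general position assumptions. Our learner cannot choose its inputs. Boix-Adserà [6] distills a network into a decision tree when the tree's intermediate computations are linear functions of the network's representation. The analogous linearity fails in our setting (Section 3.1).

**Learning networks from labels.** For Gaussian inputs and one hidden layer, polynomial-time algorithms are known when the weights are well conditioned [7] or the output weights are positive [8, 9]. Distribution-free kernel methods take time exponential in the inverse error [10]. Local pseudorandom generators give hardness for one hidden layer [11], and for deeper nondegenerate networks even on Gaussian inputs [12]. Our reductions follow the scheme of [11]. To simulate the gradients of a regular network, we use the known quadratic gap between the degree and the rational degree of the AND–OR tree (see [20]).

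**Forecasting and relaxations.** Our update rule is Blackwell approachability [13] in the form used for defensive forecasting [14]. Farina and Perdomo [15] develop this approach for tests on higher moments. Our treatment of the last hidden layer uses the sum-of-squares certificate for two-level polytopes [16]. Skew-symmetric bilinear comparisons appear in utility theory [17], and the use of the ellipsoid method for mistake bounds follows [18, 19]. What we add is a skew-symmetric test for neurons of unknown, varying sensitivity, and its combination with these tools.

## 3 Learning from Gradient Explanations

Let $\sigma(t)=\max(t,0)$. Norms of vectors and matrices are Euclidean and Frobenius norms, and $\|\cdot\|_{L^p}$ is the norm of a random variable. All running times are also polynomial in the bit length of the data.

**Definition 1 (Networks with skip connections).** A network on $\mathbb R^d$ has neurons $1,\dots,m$, arranged in hidden layers, with
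$$z_i(x)=u_i\cdot x+\sum_j W_{ij}\,\sigma(z_j(x)),\qquad f(x)=u_0\cdot x+\sum_i w_i\,\sigma(z_i(x)).$$
Here $W_{ij}=0$ unless $j$ lies in an earlier layer than $i$. The network has *positive readout* if $w_i\ge0$ for every neuron outside the first layer. With $s_i=1\{z_i>0\}$, backpropagation defines the *sensitivities* $r_i(x)$ and the gradient by
$$r_i=w_i+\sum_l W_{li}s_lr_l,\qquad \nabla f(x)=u_0+\sum_i s_ir_iu_i .$$

One hidden layer with $u_0=0$ is the architecture studied in [1]. Residual networks with a linear output, and input convex networks [21], also have this form. The signs of $W$ and of the first-layer $w_i$ are unrestricted. Biases can be represented by a constant coordinate of $x$.

**Definition 2 (Regular networks).** Let $B\ge2$. Given an input distribution, a network is *$B$-regular* if the following hold.

1. *Size.* The dimension $d$ and all weights are at most $B$ in magnitude. Almost surely, so are $\|\nabla f(x)\|$ and every $z_i(x)$.
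2. *Rank.* The matrix $U$ with rows $u_1,\dots,u_m$ has rank $m$, and its $m$ singular values are at least $1/B$.
3. *Sensitivity.* Almost surely, $|r_i(x)|\ge1/B$ for every $i$.

For one hidden layer, $r_i=w_i$, and regularity is a quantitative form of the independence assumed in [1, 4]. We assume no margin and nothing about which activation patterns occur.

**Definition 3 (Noisy explanations).** Let $\mathcal D$ be any distribution of pairs $(x,e)\in\mathbb R^d\times\mathbb R^d$ with $\|x\|\le1$ and $\|e\|\le B$. The explanation loss of a network is
$$\tau(f)=\big(\mathbb E\|\nabla f(x)-e\|^2\big)^{1/2}.$$
Write $Y(e)=(1,e)(1,e)^\top$. The learner receives i.i.d. examples $(x,\widehat Y)$, where $\widehat Y$ is symmetric, $\mathbb E[\widehat Y\mid x,e]=Y(e)$, and $\mathbb E\|\widehat Y-Y(e)\|^2\le\nu^2$.

If $e$ is observed, take $\widehat Y=Y(e)$. If two annotators give conditionally independent unbiased estimates $\hat e,\hat e'$, take the symmetric part of $(1,\hat e)(1,\hat e')^\top$. Their noise distributions may be unknown and may depend on $x$.

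In particular, each annotator can be asked about one uniformly random feature $i$, and can answer with a random sign of mean $e_i/B$. That sign times $dB$, placed in coordinate $i$, is an unbiased estimate of $e$. So two bits per example give $\nu\le1+d^2B^2$.

### 3.1 Learning Guarantees

**Theorem 3.1 (Two hidden layers, noisy explanations).** *Let $\varepsilon,\delta\in(0,1)$. There is an algorithm that uses $k=\mathrm{poly}(B)(1+\nu^2)/(\delta\varepsilon^4)$ examples and $\mathrm{poly}(k)$ time, and outputs a predictor $h$ that can be evaluated in $\mathrm{poly}(k)$ time. For every $\mathcal D$, with probability at least $1-\delta$,*
$$\mathbb E|h(x)-f(x)|\le \mathrm{poly}(B)\,\tau(f)+\varepsilon$$
*simultaneously for all $B$-regular networks $f$ with at most two hidden layers and positive readout.*

*Proof (Sketch).* Each neuron has two affine forms $a_i,b_i$ on the space of explanations. At $\nabla f(x)$, one equals $r_i$ and the other, $n_i$, vanishes. For a candidate explanation $p\in u_0+\mathrm{span}(u_1,\dots,u_m)$,
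$$f(x)-p\cdot x=\sum_i|z_i|\,n_i(p).$$
The learner can make the mean of the left side small. It remains to prevent cancellation on the right. A quadratic identity forces $n_i(p)$ to be nearly nonnegative in the second layer. A skew-symmetric test forces $|z_i|\,n_i(p)$ to be nearly zero in the first. The algorithm is in Section 5, and the full proof is in Appendix B. ∎

The two kinds of error behave differently. Unbiased noise only increases the sample size. Systematic error appears in the final bound, and it need only be small on average.

**Theorem 3.2 (Two hidden layers, exact explanations).** *Let $f$ have at most two hidden layers, positive readout, and linearly independent $u_1,\dots,u_m$. Suppose that weights and inputs are $\beta$-bit integers, and that all $r_i(x)\ne0$ on the inputs presented. There is an online learner that predicts $\nabla f(x)$ from $x$ and then sees it. On any sequence, it makes $\mathrm{poly}(d,\beta)$ mistakes and uses $\mathrm{poly}(d,\beta)$ time per round.*

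The proof is in Appendix C. Since $f(x)=\nabla f(x)\cdot x$, the online-to-batch conversion [24] gives a polynomial-time PAC learner with $\Pr[h(x)\ne f(x)]\le\varepsilon$. This also covers classification by the sign of $f$.

These theorems cannot be obtained by reading off the activations with a low-degree polynomial. Take one first-layer neuron feeding $m-1$ second-layer neurons. Let $u_1,\dots,u_m$ be the standard basis, let $u_0=0$, and set the other weights to $1$. All patterns occur, and
$$\nabla f=\big(s_1(1+s_2+\dots+s_m),\,s_2,\dots,s_m\big).$$
If a polynomial of degree $D$ in $\nabla f$ equals $s_1$, then $1/(1+s_2+\dots+s_m)$ has degree at most $D-1$ on the Boolean cube. Its degree is $m-1$, so $D\ge m$.

## 4 Shallower and Deeper Hypothesis Classes

### 4.1 One Hidden Layer

For the architecture of [1], the factor in front of the explanation loss can be made independent of $B$.

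**Theorem 4.1 (One hidden layer).** *With $\mathrm{poly}(B)(1+\nu^2)/(\delta\varepsilon^8)$ examples, the algorithm of Theorem 3.1 satisfies the following with probability at least $1-\delta$. For every $B$-regular $f$ with one hidden layer, with $\kappa$ the condition number of $U$ and $\xi=e-\nabla f(x)$,*
$$\mathbb E|h-f|\le(3\kappa m^{1/4}+1)\,(\mathbb E\|\xi\|^4)^{1/4}+\varepsilon .$$
*If $\|v\cdot\xi\|_{L^4}\le C\|v\cdot\xi\|_{L^2}$ for all $v$, then $\mathbb E|h-f|\le(3C\kappa+1)\,\tau(f)+\varepsilon$.*

The proof is in Appendix D. Some error of order $\tau$ is unavoidable from explanations alone. If $x$ is a fixed unit vector $u$ and $e=0$, the two networks $\pm\tau\sigma(u\cdot x)$ both have loss $\tau$, and their values differ by $2\tau$.

### 4.2 Where Explanations Stop Helping

We assume that local pseudorandom generators exist with locality linear in the stretch exponent. See [11] for their use in learning and [22] for candidate predicates.

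**Assumption 1.** There is a constant $C_0$ such that, for every integer $t\ge2$, there are $K\le C_0t$ and $P:\{0,1\}^K\to\{0,1\}$ with the following property. Draw $\zeta\in\{0,1\}^n$ uniformly, and draw $n^t$ independent uniform $K$-tuples $S$ of distinct indices. No polynomial-time algorithm distinguishes the pairs $(S,P(\zeta_S))$ from the same tuples with independent uniform bits, with advantage above $1/3$ for all large $n$.

**Theorem 4.2 (Hardness).** *Under Assumption 1, no algorithm running in time $\mathrm{poly}(B/\varepsilon)$ achieves $\mathbb E|h-f|\le\varepsilon$ with probability $3/4$, for all input distributions and with an efficiently evaluable $h$, in any of these settings:*

- *(a) $B$-regular networks with one hidden layer, from labels only;*
- *(b) one hidden layer, with the rank condition dropped;*
- *(c) two hidden layers and positive readout, with the sensitivity condition dropped;*
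- *(d) $B$-regular networks with two hidden layers and exactly one negative output weight;*
- *(e) $B$-regular networks with three hidden layers and positive readout.*

*In (b)–(e), the learner receives both exact labels and exact gradients.*

*Proof (Sketch).* The main case is (d). Every predicate on $K$ bits is a linear combination of Boolean functions that are ratios of polynomials of degree about $\sqrt K$. We make these functions the first-layer activations, and their denominators the sensitivities. The gradient then contains only the numerators, and we cancel these with the input weights of the second layer. The network has size $n^{O(\sqrt K)}$, whereas the generator is secure for $n^{\Omega(K)}$ examples. See Appendix E. ∎

In (d) and (e), the gradient determines the state of every neuron for anyone who knows the weights. The obstacle is purely computational.

The network in (e) has a neuron with negative sensitivity. When all sensitivities are positive and each varies within a constant factor, every depth is learnable in quasi-polynomial time.

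**Proposition 4.3 (Any depth).** *Let $f$ be $B$-regular, of any depth. Suppose that for each $i$ there is $\rho_i>0$ with $\rho_i\le r_i(x)\le R\rho_i$ almost surely. From exact gradients, one can achieve $\mathbb E|h-f|\le\varepsilon$ with probability $1-\delta$ in time $B^{O(R\log(BR/\varepsilon))}\,\mathrm{poly}(1/\delta)$.*

The proof is in Appendix D.

## 5 Algorithms for Learning from Gradient Explanations

The learner predicts the first two moments of the explanation. Its predictions lie in the convex set
$$\mathcal M=\{M\in\mathrm{Sym}_{d+1}: M\succeq0,\ M_{00}=1,\ \mathrm{tr}\,M\le1+B^2\},$$
which contains $Y(e)$ whenever $\|e\|\le B$. Write $(1,p(M))$ for the first column of $M$.

We identify a polynomial $q$ of degree at most two with the symmetric matrix for which $q(e)=\langle q,Y(e)\rangle$, and we write $M[q]=\langle q,M\rangle$. For an affine form $a$, positive semidefiniteness gives
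$$M[a]=a(p(M)),\qquad M[a^2]\ge M[a]^2. \tag{1}$$

**Scores.** Let $\tilde x=(1,x)$. A parameter $\theta=(H,J_0,\dots,J_d,C_0,\dots,C_d)$ consists of a self-adjoint operator $H$ on $\mathrm{Sym}_{d+1}$, skew-adjoint operators $J_i$ on the same space, and symmetric matrices $C_i$. Let $\Theta$ be the closed convex cone of parameters with $H\succeq0$. The score of $Y$ against the prediction $M$ is
$$S_\theta(x,M,Y)=\Big\langle HM+\sum_{i=0}^d\tilde x_i(J_iM+C_i),\ M-Y\Big\rangle .$$
It is linear in $\theta$, so it equals $\langle\theta,G(x,M,Y)\rangle$ for a vector $G$ that is affine in $Y$.

For any affine function $\ell(x)$ and quadratics $q,q'$, the following three expressions are scores with $\theta\in\Theta$:
$$\ell(x)\,(M[q]-Y[q]), \tag{T1}$$
$$M[q]\,(M[q]-Y[q]), \tag{T2}$$
$$\ell(x)\,(Y[q]\,M[q']-M[q]\,Y[q']). \tag{T3}$$
For (T2), take $H=q\otimes q$. For (T3), use the skew-adjoint operator $M\mapsto\ell(x)(M[q]\,q'-M[q']\,q)$. In each case, $\|\theta\|$ is polynomial in the coefficient norms of $\ell,q,q'$.

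**Lemma 5.1 (Equilibrium prediction).** *Given $\theta\in\Theta$ and $x$, a deterministic algorithm finds $M_\theta(x)\in\mathcal M$ with $S_\theta(x,M_\theta(x),Y)\le1$ for all $Y\in\mathcal M$. Its running time is polynomial in $d$ and in the bit lengths of $\theta$, $x$ and $B$.*

**The learner.** Start from $\theta_1=0$. For $i=1,\dots,k$:

1. Compute $G_i=G(x_i,M_{\theta_i}(x_i),\widehat Y_i)$.
2. Let $\theta_{i+1}$ be the Euclidean projection of $G_1+\dots+G_i$ onto $\Theta$.

Output $h(x)=\frac1k\sum_{i=1}^k p(M_{\theta_i}(x))\cdot x$. The projection only removes the negative eigenvalues of $H$.

**Lemma 5.2 (All scores are small).** *With probability at least $1-\delta$ over the sample, the following holds. Draw a fresh $(x,e)\sim\mathcal D$ and an independent uniform $I\in\{1,\dots,k\}$, and put $M=M_{\theta_I}(x)$. Then, for every $\theta\in\Theta$,*
$$\mathbb E\,S_\theta(x,M,Y(e))\le\gamma\|\theta\|,\qquad \gamma=22B^4\sqrt{\frac{1+\nu^2}{k\delta}} .$$

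Both lemmas are proved in Appendix A. Because Lemma 5.2 is uniform in $\theta$, the analysis can use scores built from the unknown network. Neither lemma requires $e$ and $x$ to have the same dimension.

## 6 Discussion

Gradient explanations have a computational value in addition to the statistical value identified in [1]. For regular networks with positive readout, they guarantee polynomial-time learning with two hidden layers, and under Assumption 1 they do not with three.

Our learner is improper, and it has order $d^5$ parameters. The rank condition requires $m\le d$, and it requires second-layer neurons to have skip connections from the input. We do not know whether convex networks with three or more hidden layers are learnable in polynomial time. We also do not know whether one annotation per example suffices when the noise distribution is unknown.

## Appendix A: Proofs for Section 5

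*Proof of Lemma 5.1.* Write $S_\theta=\langle F(M),M-Y\rangle$ and $\Gamma(M)=\max_{Y\in\mathcal M}S_\theta(x,M,Y)$. By Brouwer's theorem, the map $M\mapsto\mathrm{Proj}_{\mathcal M}(M-F(M))$ has a fixed point. The optimality condition for the projection gives $\Gamma\le0$ there.

Since $\langle J_iM,M\rangle=0$, the score is $\langle HM,M\rangle$ plus an affine function of $M$. Hence $\Gamma$ is convex. The set $\mathcal M$ is bounded, and within the hyperplane $M_{00}=1$ it contains the ball of radius $1/(2d)$ about $\mathrm{diag}(1,I/(2d))$.

On such a body, the ellipsoid method minimizes an efficiently evaluable convex function to accuracy $\eta$, in time polynomial in the input length and $\log(1/\eta)$ [23, Chapter 4]. We use it once to evaluate $\Gamma$ and again to minimize it. A nearly feasible output becomes feasible after a small move towards the center of the ball, and the Lipschitz constant of $\Gamma$ has polynomial bit length. This yields $M\in\mathcal M$ with $\Gamma(M)\le1/2$. The remaining slack allows $\theta$ to be replaced by a close rational point of $\Theta$. ∎

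*Proof of Lemma 5.2.* Matrices in $\mathcal M$ have norm at most $2B^2$ and nonnegative inner products, and $\|\tilde x\|^2\le2$. Therefore
$$\|G(x,M,\widehat Y)\|^2\le(3\|M\|^2+2)\,\|M-\widehat Y\|^2,\qquad \mathbb E\|G_i\|^2\le14B^4(8B^4+\nu^2)\le A^2-2,$$
where $A=11B^4\sqrt{1+\nu^2}$.

Let $\Sigma_i=G_1+\dots+G_i$. By Moreau's decomposition, $\Sigma_i-\theta_{i+1}$ lies in the polar cone of $\Theta$, and $\|\theta_{i+1}\|$ is the distance from $\Sigma_i$ to that cone. Comparing with the point $\Sigma_{i-1}-\theta_i$ gives $\|\theta_{i+1}\|\le\|\theta_i+G_i\|$.

Conditionally on the past and on $(x_i,e_i)$, the mean of $\langle\theta_i,G_i\rangle$ is $S_{\theta_i}(x_i,M_{\theta_i}(x_i),Y(e_i))\le1$. Expanding the square and summing gives $\mathbb E\|\theta_{k+1}\|^2\le kA^2$.

Let $\bar G_i$ be the mean of $G_i$ given the first $i-1$ examples, and let $N=\sum_i(\bar G_i-G_i)$. Martingale differences are orthogonal, so $\mathbb E\|N\|^2\le kA^2$. For every $\theta\in\Theta$,
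$$k\,\mathbb E\,S_\theta(x,M,Y(e))=\Big\langle\theta,\sum_i\bar G_i\Big\rangle=\langle\theta,\Sigma_k+N\rangle\le\|\theta\|\,(\|\theta_{k+1}\|+\|N\|).$$
The last factor has second moment at most $4kA^2$. By Markov's inequality, it is at most $2A\sqrt{k/\delta}$ with probability at least $1-\delta$. ∎

## Appendix B: Proof of Theorem 3.1

### B.1 An identity for backpropagation

Let $v_1,\dots,v_m\in\mathrm{span}(u_1,\dots,u_m)$ be the dual basis, so that $\|v_i\|\le B$. Let $\Pi$ project onto the orthogonal complement of this span. Define the affine functions
$$a_i(e)=v_i\cdot(e-u_0),\qquad b_i(e)=w_i+\sum_lW_{li}a_l(e)-a_i(e),\qquad c(e)=\Pi(e-u_0).$$
Their coefficients are bounded by $\mathrm{poly}(B)$.

For a given $x$, set $(n_i,\bar n_i)=(b_i,a_i)$ if $z_i>0$, and $(n_i,\bar n_i)=(a_i,b_i)$ otherwise. At $g=\nabla f(x)$ we have $a_i(g)=s_ir_i$ and $b_i(g)=(1-s_i)r_i$. Thus
$$n_i(g)=0,\qquad \bar n_i(g)=r_i,\qquad c(g)=0. \tag{2}$$

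**Lemma B.1.** *For a network of any depth with independent $u_1,\dots,u_m$, and for all $x,p\in\mathbb R^d$,*
$$f(x)-p\cdot x=\sum_i|z_i|\,n_i(p)-c(p)\cdot x .$$

*Proof.* Evaluate all forms at $p$. We have $p=u_0+\sum_ia_iu_i+c$ and $u_i\cdot x=z_i-\sum_jW_{ij}s_jz_j$. Exchanging the sums gives
$$p\cdot x=u_0\cdot x+\sum_iz_ia_i-\sum_js_jz_j(a_j+b_j-w_j)+c\cdot x .$$
The right side is $f(x)+\sum_iz_i\big(a_i-s_i(a_i+b_i)\big)+c\cdot x$. For either value of $s_i$, the $i$th summand equals $-|z_i|n_i$. ∎

Taking $p=g$ also shows that $f(x)=g\cdot x$.

### B.2 Reduction to negative parts

Condition on the event of Lemma 5.2, with $\gamma\le1$. Take $(x,e,M)$ as in that lemma, and put $p=p(M)$, $\xi=e-g$ and $\tau=\tau(f)$. By Jensen's inequality, it suffices to bound $\mathbb E|f(x)-p\cdot x|$. Every score used below has a parameter of norm $\mathrm{poly}(B)$.

The quantity $(e-p)\cdot x$ is a sum of scores (T1). Since $f(x)=g\cdot x$,
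$$\mathbb E[f(x)-p\cdot x]\le\tau+\mathrm{poly}(B)\gamma .$$
Next apply (T1) with $\ell=1$ and $q=\|c\|^2$. By (1), $\|c(p)\|^2\le M[q]$, and by (2), $q(e)\le\|\xi\|^2$. Hence
$$\mathbb E\|c(p)\|\le\tau+\mathrm{poly}(B)\sqrt\gamma . \tag{3}$$
Write $t_-=\max(-t,0)$, so that $|t|=t+2t_-$. Lemma B.1 now gives
$$\mathbb E|f(x)-p\cdot x|\le3\tau+\mathrm{poly}(B)\sqrt\gamma+2\sum_i\mathbb E\big[|z_i|\,n_i(p)_-\big]. \tag{4}$$
We also record a consequence of (T2). Since $2t(t-t')\ge t^2-t'^2$, every quadratic $q$ satisfies
$$\mathbb E\,M[q]^2\le\mathbb E\,q(e)^2+2\|q\|^2\gamma . \tag{5}$$

### B.3 The second layer

Let $l$ be in the second layer. Then $a_l+b_l=w_l=r_l$, which is at least $1/B$ by positive readout and regularity. Put $q=a_lb_l$. For either choice of $n_l$, we have the polynomial identity
$$w_ln_l=n_l^2+q. \tag{6}$$
Applying $M$ gives $n_l(p)_-\le B\,|M[q]|$.

By (2), $q(g)=0$. Since $q$ is $\mathrm{poly}(B)$-Lipschitz on the ball of radius $B$, we get $|q(e)|\le\mathrm{poly}(B)\|\xi\|$. Then (5) gives
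$$\mathbb E\big[|z_l|\,n_l(p)_-\big]\le\mathrm{poly}(B)(\tau+\sqrt\gamma).$$

### B.4 The first layer

Let $j$ be in the first layer, so that $z_j=u_j\cdot x$ is linear. Use (T3) with $\ell=z_j$, $q=a_j^2$ and $q'=b_j^2$. This is one fixed parameter in $\Theta$. For either sign of $z_j$, its score at $Y(e)$ is
$$|z_j|\,\big(\bar n_j(e)^2\,M[n_j^2]-M[\bar n_j^2]\,n_j(e)^2\big). \tag{7}$$
By (2),
$$\bar n_j(e)^2\ge r_j^2/2-\mathrm{poly}(B)\|\xi\|^2,\qquad n_j(e)^2\le\mathrm{poly}(B)\|\xi\|^2 .$$
Both $M[n_j^2]$ and $M[\bar n_j^2]$ lie in $[0,\mathrm{poly}(B)]$. So (7) is at least $|z_j|M[n_j^2]/(2B^2)-\mathrm{poly}(B)\|\xi\|^2$, and Lemma 5.2 yields
$$\mathbb E\big[|z_j|\,M[n_j^2]\big]\le\mathrm{poly}(B)(\tau^2+\gamma).$$
By (1) and the Cauchy–Schwarz inequality,
$$\mathbb E\big[|z_j|\,|n_j(p)|\big]\le(\mathbb E|z_j|)^{1/2}\,\big(\mathbb E\big[|z_j|\,M[n_j^2]\big]\big)^{1/2}\le\mathrm{poly}(B)(\tau+\sqrt\gamma).$$

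There are at most $B$ neurons. Substituting both layers into (4) bounds the error by $\mathrm{poly}(B)(\tau+\sqrt\gamma)$. The stated value of $k$ makes the second term at most $\varepsilon$. ∎

## Appendix C: Proof of Theorem 3.2

Put $\hat z_i=z_i-\frac12$. Then $|\hat z_i|\ge\frac12$, and $\hat z_i>0$ exactly when $z_i>0$. By Cramer's rule, the learner can choose $B=2^{\mathrm{poly}(d,\beta)}$ that bounds $d$, the weights, $\|v_i\|$, $\|x\|$, $\|g\|$, $|z_i|$ and $|\hat z_i|$.

Given $\theta$, the learner predicts the integer vector nearest to $p(M_\theta(x))$. A mistake therefore implies $\|p-g\|\ge\frac12$. Below, $j$ ranges over the first layer and $l$ over the second.

**A parameter that detects every mistake.** Define
$$\Psi(e)=(g-e)\cdot x+\tfrac12\sum_l\big(a_l(e)-a_l(g)\big).$$
Since $a_l(e)-a_l(g)=(1-2s_l)\,n_l(e)$, Lemma B.1 gives
$$\Psi=\sum_l|\hat z_l|\,n_l+\sum_j|z_j|\,n_j-c\cdot x .$$
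For $\Lambda\ge1$, consider
$$S^*=M[\Psi]+\Lambda\Big(M[\|c\|^2]+\sum_lM[a_lb_l]^2+\sum_j|\hat z_j|\,r_j^2\,M[n_j^2]\Big).$$
By (2), this is the score at $Y(g)$ of one parameter in $\Theta$, independent of $x$. The first two terms come from (T1) and the third from (T2). The last comes from (T3) with $\ell=\hat z_j$, as in (7).

By integrality, $w_l\ge1$ and $r_j^2\ge1$. From (6) and (1),
$$|\hat z_l|\,M[n_l]\ge\frac{M[n_l^2]}{2B}-B\,|M[a_lb_l]|,$$
$$|z_j|\,M[n_j]\ge-B\,M[n_j^2]^{1/2},\qquad -M[c\cdot x]\ge-B\,M[\|c\|^2]^{1/2}.$$
Each of these $m+1$ losses has the form $-By$, and $S^*$ contains a matching gain of at least $\Lambda y^2/2$. Use half of each gain in the inequality $\Lambda y^2/4-By\ge-B^2/\Lambda$. This leaves
$$S^*\ge\frac{\mathcal E}{2B}-\frac{(m+1)B^2}{\Lambda},\qquad \mathcal E=\sum_iM[n_i^2]+M[\|c\|^2].$$

The definitions give
$$a_l(p)-a_l(g)=\pm n_l(p),\qquad a_j(p)-a_j(g)=\pm n_j(p)+s_j\sum_lW_{lj}\big(a_l(p)-a_l(g)\big).$$
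Also $p-g=\sum_i(a_i(p)-a_i(g))u_i+c(p)$. With (1), these imply $\|p-g\|^2\le B_1\mathcal E$ for some $B_1=\mathrm{poly}(B)$.

Take $\Lambda=16(m+1)B^3B_1$. On a mistake, $\mathcal E\ge1/(4B_1)$, and so $S^*\ge1/(16BB_1)$. After rescaling, we obtain $\theta^*\in\Theta$ of norm $2^{\mathrm{poly}(d,\beta)}$ whose score is at least $3$ on every mistake.

**The online learner.** All vectors $G$ have norm at most $2^{\mathrm{poly}(d,\beta)}$. Add $\eta$ times the identity to the $H$-component of $\theta^*$, and take the ball of radius $\eta$ about the result. This ball lies in $\Theta$. For a suitable $\eta=2^{-\mathrm{poly}(d,\beta)}$, all its points score at least $2$ on every mistake.

Run the central-cut ellipsoid method on $\theta$, starting from a ball of radius $2^{\mathrm{poly}(d,\beta)}$. If the center violates $H\succeq0$, cut with that violation. Otherwise, predict with the center until a mistake occurs. On that example the center scores at most $1$, by Lemma 5.1, so $G(x,M_\theta(x),Y(g))$ gives a cut.

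Every cut retains the small ball. The volume argument, with centers rounded to polynomially many bits [23, Chapter 3], bounds the number of cuts by $\mathrm{poly}(d,\beta)$. ∎

## Appendix D: Proofs of Theorem 4.1 and Proposition 4.3

We keep the notation of Appendix B.

*Proof of Theorem 4.1.* Fix a neuron and drop its index, so that $b=w-a$. If $w<0$, negate $a$, $b$ and $w$; the quantity we bound does not change. Put
$$\alpha=a(p),\qquad \eta=a(e)-ws=\pm v\cdot\xi,\qquad \rho=\mathrm{dist}(\alpha,[0,w]).$$

For $q=ab$, (1) gives $-M[q]\ge\alpha(\alpha-w)$, and hence $|M[q]|\ge\rho(\rho+w)$. Also $|q(e)|\le|\eta|(|\eta|+w)$. Therefore
$$\|\rho\|_{L^2}^2+w\|\rho\|_{L^2}\le\|\rho(\rho+w)\|_{L^2}\le\|\eta\|_{L^4}^2+w\|\eta\|_{L^4}+\mathrm{poly}(B)\sqrt\gamma .$$
The first inequality follows by squaring and comparing moments, and the second is (5). Thus $\|\rho\|_{L^2}\le\|\eta\|_{L^4}+\mathrm{poly}(B)\gamma^{1/4}$.

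The quantity $z(ws-\alpha)$ is nonnegative when $\alpha\in[0,w]$, so its negative part is at most $|z|\rho$. By (T1), its mean is at most $\mathbb E|z\eta|+\mathrm{poly}(B)\gamma$. Hence
$$\mathbb E|z(ws-\alpha)|\le3\,\|z\|_{L^2}\|\eta\|_{L^4}+\mathrm{poly}(B)\gamma^{1/4}.$$

Now $f(x)-p\cdot x=\sum_jz_j(w_js_j-a_j(p))-c(p)\cdot x$. Let $\lambda_{\max}$ and $\lambda_{\min}$ be the extreme singular values of $U$. Then $\sum_j\|z_j\|_{L^2}^2\le\lambda_{\max}^2$ and $\sum_j\eta_j^2\le\|\xi\|^2/\lambda_{\min}^2$. Consequently
$$\sum_j\|\eta_j\|_{L^4}^2\le\sqrt m\,\Big(\sum_j\mathbb E\eta_j^4\Big)^{1/2}\le\frac{\sqrt m\,(\mathbb E\|\xi\|^4)^{1/2}}{\lambda_{\min}^2}.$$
Under the additional moment assumption, the same sum is at most $C^2\tau^2/\lambda_{\min}^2$. Both claims follow from the Cauchy–Schwarz inequality and (3). ∎

*Proof of Proposition 4.3.* We may take $\rho_i$ to be the essential infimum of $r_i$, so $\rho_i\ge1/B$. Also $r_i=a_i(g)+b_i(g)\le\mathrm{poly}(B)$. Truncate the binomial series for $r^{-1/2}$:
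$$\pi_i(r)=(R\rho_i)^{-1/2}\sum_{t<D}\binom{2t}{t}4^{-t}\Big(1-\frac r{R\rho_i}\Big)^t .$$
On $[\rho_i,R\rho_i]$, the geometric bound on the tail gives $0\le1-r\,\pi_i(r)^2\le2R\exp(-D/R)$.

Run the learner with the explanation replaced by the vector of its monomials of degrees $1$ to $D$. Let $p$ denote the degree-one coordinates of the prediction. Dimensions and coefficient norms are now $B^{O(D)}$, and (4) holds with $\tau=0$.

For $n\in\{a_i,b_i\}$, the polynomial $n\,\pi_i(a_i+b_i)$ is affine in the new explanation. Therefore
$$q=n-\big(n\,\pi_i(a_i+b_i)\big)^2$$
is quadratic in it, and $n(p)\ge M[q]$. Since $n(g)\in\{0,r_i\}$, we have $|q(g)|\le\mathrm{poly}(B)R\exp(-D/R)$. By (5),
$$\mathbb E\,n(p)_-\le\mathrm{poly}(B)\,R\exp(-D/R)+B^{O(D)}\sqrt\gamma .$$
Substitute this into (4), with $D=O(R\log(BR/\varepsilon))$ and $k=B^{O(D)}/\delta$. ∎

## Appendix E: Proof of Theorem 4.2

Suppose that a learner and its hypothesis both run in time $(B/\varepsilon)^C$. Choose an integer $t\ge5C(\sqrt{C_0t}+2)+1$, and take $K$ and $P$ from Assumption 1. Put $D=\lceil\sqrt K\rceil$. Constants in $O(\cdot)$ may depend on $K$ and $P$, but not on $n$ or $\zeta$. We write $y=\zeta_S$, abbreviate $P(y)$ to $P$, and let $\iota_i$ be the basis vector of coordinate $i$.

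**Inputs.** For each pair $l=(I,\mathbf i)$ with $I\subseteq\{1,\dots,K\}$, $|I|=D$ and $\mathbf i\in\{1,\dots,n\}^D$, let $\psi_l=1\{S_I=\mathbf i\}$. The input has coordinates $x_0=1$ and $x_l=2\psi_l-1$, together with $2^K+2$ padding coordinates equal to $0$. It is computable from $S$, and $d\le n^{D+1}$ for large $n$.

Any function of at most $D$ bits of $y$ is a linear combination of the $\psi_l$, with coefficients among its values. It is therefore a linear form in $x$, where constants are multiples of $x_0$. A neuron has a *private coordinate* if we add to its input weights the basis vector of a padding coordinate assigned only to it. This does not change its value.

**Cases (a)–(c).** For $c\in P^{-1}(1)$, let $\mu_c$ be the Hamming distance from $y$ to $c$. This is a linear form in $x$.

(a) Take $f=\sum_c\sigma(1-2\mu_c)$, with private coordinates. Then $f=P$.

(b) Take $f=\sum_c[\sigma(2-3\mu_c)-\sigma(1-3\mu_c)]$. Then $f=P$ and $\nabla f=P\iota_0$.

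(c) Take $f=\sigma\big(1-2\sum_c\sigma(1-2\mu_c)\big)$, with private coordinates. Then $f=1-P$ and $\nabla f=(1-P)(\iota_0+\iota_*)$, where $*$ is the coordinate of the outer neuron.

In (a) and (c), $U$ contains an identity submatrix, so the rank condition holds. In (a) and (b), all sensitivities are $\pm1$.

**Case (d).** Partition $\{1,\dots,K\}$ into at most $D$ nonempty blocks of size at most $D$. For $c\in\{0,1\}^K$, with $I$ ranging over the blocks, define
$$T_c=\prod_I1\{y_I\ne c_I\},\qquad N_c=\prod_I\sum_{i\in I}1\{y_i\ne c_i\},\qquad N'_c=\sum_I1\{y_I=c_I\}.$$
If $T_c=1$, then $N_c\ge1$ and $N'_c=0$. If $T_c=0$, then $N_c=0$ and $N'_c\ge1$.

Both $N_c$ and $N'_c$ are sums of functions of at most $D$ bits. So we can write $N_c=\sum_l\alpha_{cl}\psi_l$ and $N'_c=\sum_l\alpha'_{cl}\psi_l$, with coefficients $O(1)$.

The matrix $(T_c(y))_{c,y}$ is a tensor product of matrices of size at least two, each with zero diagonal and ones elsewhere. These factors are invertible. Hence $P=\sum_c\lambda_cT_c$ for some constants $\lambda_c$.

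The network has three groups of neurons.

1. For each $c$, there is a first-layer neuron with a private coordinate, $w_c=0$, and $z_c=2(N_c-N'_c)+1$. Then $s_c=T_c$ and $\sigma(z_c)=2N_c+T_c$.

2. For each $l$, there is a second-layer neuron with
$$w_l=1,\qquad W_{lc}=\alpha_{cl}+\alpha'_{cl},\qquad u_l=\Lambda\iota_l-\sum_c\alpha_{cl}u_c .$$
Here $z_l=\Lambda x_l+O(1)$. So $s_l=\psi_l$ for a large enough constant $\Lambda$, independent of $\zeta$.

3. There are two second-layer neurons with $w_\pm=\pm1$ and
$$z_\pm=4\sum_c\lambda_c\big(\sigma(z_c)-2N_c\big)-2x_0\pm x_0+x_* ,$$
where $*$ is one further padding coordinate. Then $z_\pm=4P-2\pm1$, so $s_+=s_-=P$. Also $u_+-u_-=2\iota_0$.

The contributions of the last two neurons to $r_c$ cancel. Therefore $r_c=N_c+N'_c\ge1$ and $s_cr_c=N_c$. All other sensitivities are $\pm1$. The gradient is
$$\nabla f=\sum_l\psi_lu_l+\sum_cN_cu_c+2P\iota_0=\Lambda\sum_l\psi_l\iota_l+2P\iota_0,$$
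and so $f=\Lambda\binom KD+2P$.

It remains to check the rank condition. The $m$ input weight vectors are supported on $m$ coordinates. We have
$$\iota_l=\frac1\Lambda\Big(u_l+\sum_c\alpha_{cl}u_c\Big),\qquad \iota_0=\frac{u_+-u_-}2 .$$
Each padding vector in use is obtained from $u_c$ or $u_+$ by subtracting multiples of these vectors. The multipliers are $O(1)$ for each $\iota_l$ and $O(d)$ for $\iota_0$. So on these coordinates, $U$ has an inverse with entries $O(d)$, and hence with norm $O(d^2)$.

**Case (e).** Feed the output of the network in (d) into one third-layer neuron with a private coordinate and output weight $1$. Set all other output weights to zero. The new neuron is always active, because the previous output is positive. The value and the earlier sensitivities are unchanged, and the gradient gains one fixed basis vector. The rank condition is preserved.

**The distinguisher.** Divide the inputs by $d$, so that $\|x\|\le1$. By homogeneity, this divides the labels by $d$ and preserves gradients and sensitivities. In all five cases the weights are $O(d)$, and the required conditions hold with $B=d^3$ for large $n$.

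In each case, the learner's data are a known function of $(S,P(\zeta_S))$. Moreover, $f(x)$ is one of two known values, at least $1/d$ apart, and $P$ determines which. With $\varepsilon=1/(10d)$, the learner's running time is at most $d^{5C}\le n^{t-1}$.

Given a challenge, form examples using its bits in place of $P$. Run the learner on the first $n^{t-1}$ examples, and evaluate its hypothesis on the next $n$. Reject if a time bound is exceeded. Round each prediction to the nearer of the two values, and accept if at least $2n/3$ predictions are correct.

In the pseudorandom case, the learner succeeds with probability at least $3/4$. By Markov's inequality, its rounded hypothesis then has error at most $1/5$, so we accept with probability at least $3/4-o(1)$. In the random case, the test bits are independent of the predictions, so we accept with probability $o(1)$. This contradicts Assumption 1. ∎
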